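# Neither Benign, Tempered, nor Catastrophic: When the Risk of Interpolation Has No Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Mallinar et al. (2022) classify learning procedures as benign, tempered or catastrophic according to the limit of their risk. They set aside, as pathological, the possibility that there is no limit. We ask when the limit exists. For ridgeless kernel regression with Gaussian eigenfunctions, we give a necessary and sufficient condition that applies to the exact expected risk and to every spectrum. In particular, overfitting is tempered if and only if the eigenvalues vary regularly with index below $-1$. The decay exponent of the spectrum does not determine the regime, but it does determine the logarithmic average of the risk. We then leave the Gaussian model and prove that the limit fails to exist for two ordinary methods: the Haar wavelet kernel on uniform data, and the Laplace kernel on the Cantor distribution. For the Laplace kernel this can happen even when the eigenvalues satisfy $\lambda_i\sim c\,i^{-\alpha}$.

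## 1 Introduction

A method that interpolates noisy labels may approach the Bayes risk, settle at a larger finite risk, or diverge. Mallinar et al. [12] call these outcomes *benign*, *tempered* and *catastrophic*. Using an approximate formula for the risk of kernel regression (KR), they exhibit spectra of each type. For example, $\lambda_i=i^{-\alpha}$ gives limiting risk $\alpha\sigma^2$, where $\sigma^2$ is the noise variance.

Two further claims would make this picture complete. The first is that no reasonable algorithm has a risk without a limit. The second, which they leave as an open problem, is that the rate of eigenvalue decay decides the regime: benign if slower than every summable power law, tempered at a power law, and catastrophic if faster than every power law.

We show that both claims fail, and we identify what holds in their place. The risk at sample size $n$ reflects the problem at the resolution that $n$ samples can reach. If the kernel or the data distinguishes a discrete sequence of scales, the risk can rise and fall each time a new scale is reached. Such scales are built into every wavelet method.

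### 1.1 Summary of Contributions

Section 2 defines the fourth regime, which we call *oscillatory*.

Section 3 treats KR with Gaussian eigenfunctions, the model of [12]. We characterize all four regimes (Theorem 1) and determine what the decay exponent controls (Theorem 2). Both results rest on an error bound for the approximate risk formula that is uniform over all spectra (Theorem 3).

Section 4 uses no Gaussian assumption. The Haar kernel is oscillatory on uniform data, and its excess risk can swing by a factor exponential in the dimension (Theorem 4). For the Laplace kernel on self-similar data, convergence depends on an arithmetic property of the distribution, and a power law spectrum does not guarantee it (Theorem 5).

Sections 5 and 6 discuss the results. All proofs are in the appendices.

### 1.2 Relation to Prior Work

The closest work is Zhou et al. [16]. Working with the approximate formula, they show that the limit of $i\lambda_i/\sum_{j>i}\lambda_j$, when it exists, sorts spectra into the three regimes. We prove that the existence of this limit is also necessary, and that it equals the limiting excess risk of the actual estimator in units of $\sigma^2$. The ratio is essentially the reciprocal of the normalized effective rank of Bartlett et al. [1]. Our benign clause is a form of their characterization and is included for completeness.

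Bounds on the risk up to constant factors are known for polynomial decay [2, 6], but such bounds cannot decide convergence. Cheng and Montanari [5] and Misiakiewicz and Saeed [13] prove the approximate formula of [4, 14] for classes of concentrated features, and [5] treats regularly varying spectra. Their rates are sharper than ours and their features more general. Their ridgeless bounds, however, depend on the spectrum, and a converse theorem needs a bound that does not. Our proof uses the standard leave-one-out resolvent method, together with Karamata's theory of regular variation [3].

It is well known that spectral gaps cause peaks in learning curves [4, 11]. Fluctuations periodic in $\log n$ are classical for digital trees [8]. The distinction between lattice and nonlattice self-similar measures, handled by renewal theory, appears in [10, 15]. We borrow these ideas. The main additional work in Section 4 is to prove that the periodic functions that arise are not constant.

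## 2 The Four Types of Overfitting

### 2.1 Definitions

We observe $y_j=f^*(x_j)+\eta_j$ for $j\le n$. The inputs are i.i.d., and the noise is independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Ridgeless KR returns
$$\hat f(x)=K(x,X)K(X,X)^{-1}y=\sum_j w_j(x)\,y_j .$$
Its expected test error is
$$\mathcal R_n=\sigma^2(1+V_n)+B_n,\qquad V_n=\mathbb E\sum_j w_j(x)^2,$$
where $B_n$ is the expected squared error of interpolating $f^*$ without noise. The Bayes risk is $\sigma^2$.

### 2.2 The Taxonomy

| Regime | Condition |
|---|---|
| Benign | $\mathcal R_n\to\sigma^2$ |
| Tempered | $\mathcal R_n$ converges to a point of $(\sigma^2,\infty)$ |
| Catastrophic | $\mathcal R_n\to\infty$ |
| Oscillatory | $\liminf\mathcal R_n<\limsup\mathcal R_n$ |

The first three rows are those of [12]. Oscillation is easy to produce by changing the algorithm with $n$. In all our examples the kernel, the target and the distribution are fixed.

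## 3 Oscillation in Kernel Regression

Fix summable eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and target coefficients $v\in\ell^2$. Write $\Lambda=\operatorname{diag}(\lambda_i)$ and $T_i=\sum_{j>i}\lambda_j$.

In this section the eigenfunction values form an $n\times\infty$ matrix $Z$ of independent standard Gaussians. Thus
$$G=Z\Lambda Z^\top,\qquad \hat v=\Lambda Z^\top G^{-1}(Zv+\eta),\qquad \mathcal R_n=\sigma^2+\mathbb E\|\hat v-v\|^2 .$$

**Theorem 1 (Four regimes).** *The risk $\mathcal R_n$ has a limit in $[\sigma^2,\infty]$ if and only if $\rho=\lim_i i\lambda_i/T_i$ exists in $[0,\infty]$. The limit is then $(1+\rho)\sigma^2$. More explicitly, overfitting is:*

*(a) benign if and only if $i\lambda_i/T_i\to0$;*

*(b) tempered if and only if there is $\alpha\in(1,\infty)$ with $\lambda_{\lceil ti\rceil}/\lambda_i\to t^{-\alpha}$ for all $t>1$, in which case $\mathcal R_n\to\alpha\sigma^2$;*

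*(c) catastrophic if and only if $\lambda_{\lceil ti\rceil}/\lambda_i\to0$ for all $t>1$;*

*(d) oscillatory in every other case.*

Say that a spectrum has *exponent* $\alpha\in[1,\infty]$ if $\log(1/\lambda_i)/\log i\to\alpha$. Exponent $1$ means decay slower than every summable power law. Exponent $\infty$ means decay faster than every power law.

**Theorem 2 (What the exponent determines).**

*(a) If the spectrum has exponent $\alpha<\infty$, then*
$$\frac1{\log M}\sum_{n\le M}\frac{\mathcal R_n}{n}\longrightarrow\alpha\sigma^2\qquad(M\to\infty).$$
*If it has exponent $\infty$, then $\limsup\mathcal R_n=\infty$.*

*(b) For every $\alpha\in[1,\infty]$ there is a spectrum of exponent $\alpha$ for which every point of $[\sigma^2,\infty]$ is a limit point of $\mathcal R_n$.*

To state the estimate behind both theorems, put
$$L_i(\kappa)=\frac{\lambda_i}{\lambda_i+\kappa},\qquad N(\kappa)=\sum_iL_i(\kappa).$$
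For real $t>0$, define $\kappa_t$ and $\theta_t$ by
$$N(\kappa_t)=t,\qquad \theta_t=1-\frac1t\sum_iL_i(\kappa_t)^2 .$$
Then $1/\theta_n$ is the coefficient $\mathcal E_0$ of [12, 14].

**Theorem 3 (Uniform risk formula).** *There is a universal constant $C$ such that, for every spectrum and every $n$,*
$$\left|\frac1{1+V_n}-\theta_n\right|\le Cn^{-1/40}.$$
*For every fixed spectrum and target, $\sigma^2/\mathcal R_n-\theta_n\to0$.*

Theorem 3 is proved in Appendix A, and Theorems 1 and 2 in Appendix B. They are linked by the identity
$$\frac1{\theta_t}=-\frac{d\log\kappa_t}{d\log t},\tag{1}$$
which follows from $-\kappa N'(\kappa)=\sum_iL_i(1-L_i)$. So the risk is a local slope on a log-log plot, whereas the exponent fixes only the average slope.

The theorems have the following consequences.

- Tempered overfitting is fragile. The spectrum $i^{-\alpha}(1+\epsilon\sin\log i)$ is oscillatory for every small $\epsilon>0$.
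- The wavelet spectrum $2^{-\alpha\lfloor\log_2i\rfloor}$ is oscillatory for every $\alpha>1$.
- Read as a statement about exponents, the conjecture of [12] fails in all three cases. It becomes true if one assumes that the limit exists.
- The value $\alpha\sigma^2$ survives as an average. Over logarithmic time, periods of lower risk are exactly offset by periods of higher risk.

## 4 Oscillation for Concrete Kernels

We now use the true eigenfunctions. In this section $f^*$ is any continuous function on the closed unit cube or interval.

### 4.1 The Haar Kernel on Uniform Data

Let the inputs be uniform on $[0,1)^d$. For $0<\gamma<1$, let
$$K(x,x')=\sum_{k\ge0}\gamma^k\,\mathbf 1\{x,x'\text{ lie in the same dyadic cube of side }2^{-k}\}.$$
The eigenfunctions are the Haar wavelets, and $\lambda_i\asymp i^{-\alpha}$ where $\gamma=2^{-d(\alpha-1)}$. The choice $\gamma=1/2$ gives $\alpha=1+1/d$, the exponent of the Laplace kernel.

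**Theorem 4 (Haar kernel).**

*(a) If $\gamma\le1/2$, then*
$$\liminf_n\frac{\mathcal R_n-\sigma^2}{\sigma^2}\le6\cdot2^{-d/2},\qquad \limsup_n\frac{\mathcal R_n-\sigma^2}{\sigma^2}\ge\frac{1-2^{-d}}{4e}.$$
*In particular, overfitting is oscillatory for $d\ge13$.*

*(b) There is $\gamma_0>0$ such that overfitting is oscillatory for every $\gamma<\gamma_0$ and every $d\ge1$.*

For example, take $d=40$ and $\gamma=1/2$. The exponent suggests an excess risk of $0.025\sigma^2$. The actual excess risk is infinitely often below $10^{-5}\sigma^2$ and infinitely often above $0.09\sigma^2$. The proof is in Appendix C.

### 4.2 The Laplace Kernel

The distinguished scales can also come from the data. Let $K(x,x')=e^{-|x-x'|/\tau}$ on $[0,1]$, with any bandwidth $\tau>0$.

Take $p\in(0,1)$ and $r_0,r_1>0$ with $r_0+r_1<1$. Let $\mu_{p,r_0,r_1}$ be the self-similar distribution that gives weight $p$ to the map $x\mapsto r_0x$ and weight $1-p$ to the map $x\mapsto1-r_1+r_1x$. The usual Cantor distribution is $\mu_{1/2,1/3,1/3}$.

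**Theorem 5 (Laplace kernel).**

*(a) If $\log p/\log(1-p)$ is irrational, overfitting on $\mu_{p,r_0,r_1}$ is tempered.*

*(b) For every $r\in(0,1/2)$, overfitting on $\mu_{1/2,r,r}$ is oscillatory.*

*(c) For almost every $(r_0,r_1)$, overfitting on $\mu_{1/2,r_0,r_1}$ is oscillatory, although $\lambda_i\sim c\,i^{-\alpha}$ for some $c>0$ and $\alpha>1$.*

*(d) For a residual set of atomless distributions on $[0,1]$, in the weak topology, $\liminf\mathcal R_n\le\frac53\sigma^2$ and $\limsup\mathcal R_n=2\sigma^2$.*

By Theorem 1, the spectra in (c) are tempered in the Gaussian model. Replacing the eigenfunctions of the Laplace kernel by Gaussians can therefore change the regime. The proof is in Appendix D.

## 5 Limitations

Theorems 1–3 assume Gaussian eigenfunctions, and we have not optimized the rate in Theorem 3. Theorem 5 is one-dimensional and does not cover every rational value of $\log p/\log(1-p)$. The oscillations in Theorem 5(b,c) are numerically tiny, unlike those in Theorems 4(a) and 5(d).

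Some authors call a method tempered whenever its excess risk stays between two positive constants. That convention can absorb bounded oscillations, but it does not cover the spectra of Theorem 2(b). We make no claim about trained neural networks.

## 6 Conclusion

Convergence of the risk is a real restriction on a learning problem. In the Gaussian model it is equivalent to a regularity condition that arbitrarily small relative changes to a power law can destroy. For concrete kernels it can fail because of the kernel or because of the data. It would be interesting to know how generally the logarithmic average of the risk converges outside the Gaussian model.

## Appendix A. Proof of Theorem 3: Uniform Risk Formula

Constants in this appendix do not depend on the spectrum, and we may assume that $n$ exceeds a universal constant. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $C_kn^{-k}$ for every $k$.

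Since $0\le L_i\le1$, for $\kappa'\le\kappa$ we have
$$0\le\sum_iL_i(\kappa')^2-\sum_iL_i(\kappa)^2\le2\big(N(\kappa')-N(\kappa)\big).\tag{2}$$

For a ridge $\delta\ge0$, let $\kappa(\delta)$ solve $N(\kappa)+\delta/\kappa=n$. Put
$$h(\delta)=n\kappa(\delta),\qquad \varepsilon(\delta)=\frac{\delta}{h(\delta)}=1-\frac{N(\kappa(\delta))}{n}.$$
Both functions are continuous and increasing, and $\varepsilon$ runs from $0$ to $1$. Implicit differentiation gives $1/h'(\delta)=1-\frac1n\sum_iL_i(\kappa(\delta))^2$. By (2),
$$\theta_n\le 1/h'(\delta)\le\theta_n+2\varepsilon(\delta).\tag{3}$$

Let $z_i$ be the columns of $Z$, let $R=(G+\delta I)^{-1}$, and let $\ell_i=\lambda_iz_i^\top Rz_i$. The random counterpart of $h$ is
$$\hat h(\delta)=\delta+\sum_i\lambda_i(1-\ell_i),\qquad \hat h'(\delta)=1+\|\Lambda Z^\top R\|_F^2 .$$
It is concave, and $\mathbb E\hat h'(0)=1+V_n$.

**Step 1: if $\varepsilon(\delta)\ge n^{-1/10}$, then $|\hat h(\delta)/h(\delta)-1|\le n^{-1/4}$ w.o.p.**

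Rescale $\Lambda$ and $\delta$ so that $h(\delta)=1$. Then $\delta=\varepsilon$, and $L_i=a_i/(1+a_i)$ with $a_i=n\lambda_i$. Let $R_i$ be the resolvent with column $i$ removed. Put $q_i=z_i^\top R_iz_i/n$ and $t=\mathbb E\operatorname{tr}R/n$. The Sherman–Morrison formula gives $\ell_i=a_iq_i/(1+a_iq_i)$.

Three facts show that $\|q_i-t\|_{L^k}\le C_k/(\varepsilon\sqrt n)$.

- Given $R_i$, the variable $nq_i$ is a Gaussian quadratic form with mean $\operatorname{tr}R_i$, and $\|R_i\|_F\le\sqrt n/\varepsilon$.
- By interlacing, $0\le\operatorname{tr}R_i-\operatorname{tr}R\le1/\varepsilon$.
- Again by interlacing, resampling one row of $Z$ changes $\operatorname{tr}R$ by at most $1/\varepsilon$. Hence the bounded differences inequality applies to $\operatorname{tr}R$.

Let $\psi(s)=\varepsilon s+\frac1n\sum_i\frac{a_is}{1+a_is}$, so that $\psi(1)=1$ and $\psi'\ge\varepsilon$. From $\sum_i\ell_i=n-\varepsilon\operatorname{tr}R$ we get
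$$1=\varepsilon t+\frac1n\sum_i\mathbb E\ell_i .$$
By Jensen's inequality the right side is at most $\psi(t+\frac1{n\varepsilon})$. Hence $t\ge1-\frac1{n\varepsilon}\ge\frac12$. It follows that $|\ell_i-\frac{a_it}{1+a_it}|\le2L_i|q_i-t|$, and so $|\psi(t)-1|\le C/(\varepsilon\sqrt n)$. Therefore
$$\|q_i-1\|_{L^k}\le C_k\varepsilon^{-2}n^{-1/2}\le C_kn^{-3/10}.$$

At most $2n$ indices have $a_i>1$, and w.o.p. all of them have $q_i\ge1/2$. On that event,
$$|\hat h(\delta)-1|=\Big|\frac1n\sum_iL_i\frac{a_i(1-q_i)}{1+a_iq_i}\Big|\le\frac2n\sum_iL_i|q_i-1| .$$
Since $\sum_iL_i\le n$, the Minkowski and Markov inequalities finish this step.

**Step 2: the lower bound.**

Write $\theta=\theta_n$. Fix $\varepsilon=n^{-1/10}$ and choose $\delta$ with $\varepsilon(\delta)=\varepsilon$. Then $\varepsilon\le\varepsilon(2\delta)\le2\varepsilon$ and $h(2\delta)\le2\delta/\varepsilon$. By Step 1 and (3), w.o.p.
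$$\frac1{\theta+4\varepsilon}-Cn^{-3/20}\le\frac{\hat h(2\delta)-\hat h(\delta)}{\delta}\le\frac1\theta+Cn^{-3/20}.\tag{4}$$
By concavity, the middle term lies between $\hat h'(2\delta)$ and $\hat h'(0)$. Thus
$$1+V_n\ge\frac{1-Cn^{-1/20}}{\theta+4n^{-1/10}}.\tag{5}$$

**Step 3: removing the ridge.**

In this step and the next, assume $\theta\ge n^{-1/40}$ and rescale so that $\kappa_n=1/n$. Now $L_i$ means $L_i(\kappa_n)$. From $h(\delta)\le1+\delta/\theta$ we get $\delta\le2\varepsilon$.

Let $D=\operatorname{diag}(L_i(\kappa_n/2))$. Then $D\preceq I$ and $G\succeq ZDZ^\top/(2n)$. Also, with $a_i=n\lambda_i$,
$$\operatorname{tr}D-n=\sum_i\frac{a_i}{(1+a_i)(1+2a_i)}\ge\frac12\sum_iL_i(1-L_i)=\frac{n\theta}2 .$$
For a standard Gaussian sequence $\xi$, Gordon's inequality [9] and the Gaussian Poincaré inequality give
$$\mathbb E\min_{\|u\|=1}\|D^{1/2}Z^\top u\|\ge\mathbb E\|D^{1/2}\xi\|-\sqrt n\ge\sqrt{\operatorname{tr}D-1}-\sqrt n\ge c\theta\sqrt n .$$
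The minimum is a 1-Lipschitz function of $Z$, so $\lambda_{\min}(G)\ge c\theta^2$ w.o.p. Combining this with (4), w.o.p.
$$\hat h'(0)\le\Big(1+\frac{2\delta}{\lambda_{\min}(G)}\Big)^2\hat h'(2\delta)\le\frac{1+Cn^{-1/20}}{\theta}.$$

**Step 4: taking expectations.**

We show that $\mathbb E\hat h'(0)^2\le n^C$. Cauchy–Schwarz on the exceptional event then gives
$$1+V_n\le\frac{1+Cn^{-1/20}}{\theta_n}\qquad\text{whenever }\theta_n\ge n^{-1/40}.\tag{6}$$

Conditionally on the other rows, a diagonal entry of $(ZDZ^\top)^{-1}$ has the form $1/(\xi^\top M\xi)$. Here $0\preceq M\preceq I$ and $\operatorname{tr}M\ge\operatorname{tr}D-n\ge n\theta/2$. Since $\mathbb Ee^{-s\xi^\top M\xi}\le(1+2s)^{-\operatorname{tr}M/2}$, each fixed moment of this entry is bounded for large $n$. So each fixed moment of $\|G^{-1}\|$ is polynomially bounded.

Let $H=\{i:\lambda_i>1\}$. Then $|H|\le2n$ and $\sum_H(1-L_i)\le2$. Consequently
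$$n=\sum_HL_i+\sum_{H^c}L_i\ge(|H|-2)+(n\theta-2).$$
The diagonal entries of $(Z_H^\top Z_H)^{-1}$ are thus inverse chi-squared variables with at least $n\theta-3$ degrees of freedom. The norm of this matrix therefore has polynomially bounded moments. So does $S=\sum_{H^c}\lambda_i\|z_i\|^2$, because $\sum_{H^c}\lambda_i\le\frac{n+1}n\sum_iL_i=n+1$.

For a unit vector $y$, let $\beta=\Lambda Z^\top G^{-1}y$. Then $Z\beta=y$ and $\sum_i\beta_i^2/\lambda_i\le\|G^{-1}\|$. Hence
$$\|\beta_{H^c}\|^2\le\|G^{-1}\|,\qquad \|\beta_H\|^2\le2\|(Z_H^\top Z_H)^{-1}\|\,\big(1+S\|G^{-1}\|\big).$$
Summing over an orthonormal basis of vectors $y$ bounds $\hat h'(0)-1$, and Hölder's inequality proves the claim.

Together, (5) and (6) give the first assertion of the theorem.

**Step 5: the bias.**

Let $P=\Lambda Z^\top G^{-1}Z$ and $b_{i,n}=\mathbb E\|(I-P)e_i\|^2$. Changing the sign of a column of $Z$ shows that cross terms have mean zero. With Fatou's lemma, this gives $B_n\le\sum_iv_i^2b_{i,n}$.

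Take $\delta=0$. The $i$th coordinate of $(I-P)e_i$ is $1-\ell_i$. By Sherman–Morrison, the other coordinates are $-(1-\ell_i)$ times the coefficients that interpolate the labels $z_i$ using the remaining features. Hence $b_{i,n}\le1+V_n^{(i)}$, where $V_n^{(i)}$ is the variance for the spectrum with $\lambda_i$ deleted. By (2), this deletion changes $\theta_n$ by at most $2/n$. So (6) gives $\theta_nb_{i,n}\le C$ whenever $\theta_n\ge2n^{-1/40}$.

Let $\Pi_n$ be the orthogonal projection onto the complement of the rows of $Z\Lambda^{1/2}$. Then $(I-P)e_i=\lambda_i^{-1/2}\Lambda^{1/2}\Pi_ne_i$. These rows are i.i.d. with full support in $\ell^2$, so $\Pi_ne_i\to0$ almost surely. Thus $b_{i,n}\to0$ for each $i$.

Dominated convergence, (5) and (6) now give
$$\mathcal R_n=(1+o(1))\,\sigma^2/\theta_n\qquad\text{along those }n\text{ with }\theta_n\ge2n^{-1/40}.\tag{7}$$
Along the remaining $n$, both $\theta_n$ and $\sigma^2/\mathcal R_n$ tend to zero, by (5). ∎

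## Appendix B. Proofs of Theorems 1 and 2

By (2),
$$|\theta_t-\theta_n|\le2/n\qquad(n\le t\le n+1).\tag{8}$$
By Theorem 3, therefore, $\mathcal R_n\to\sigma^2/\beta$ if and only if $\theta_t\to\beta$, for each $\beta\in[0,1]$.

### Proof of Theorem 1

**Clause (a).** Suppose $i\lambda_i/T_i\to0$, and take $i=\lceil\epsilon n\rceil$ and $\kappa=\kappa_n$. Since $n\ge T_i/(\lambda_i+\kappa)$, we have $L_i\le n\lambda_i/T_i\to0$. Hence $\sum_jL_j^2\le i+nL_i=(\epsilon+o(1))n$. As $\epsilon$ is arbitrary, $\theta_n\to1$.

Conversely, suppose $\theta_n\to1$, and take $n=2i$. Then $iL_i^2\le\sum_jL_j^2=o(n)$, so $\lambda_i/\kappa_n\to0$. Also $i\le\sum_{j>i}L_j\le T_i/\kappa_n$. Thus $i\lambda_i/T_i\le\lambda_i/\kappa_n\to0$.

**Clauses (b) and (c).** Let $0\le\beta<1$. Since $\theta_{N(\kappa)}=-\kappa N'(\kappa)/N(\kappa)$, we have $\theta_t\to\beta$ if and only if
$$N(s\kappa)/N(\kappa)\to s^{-\beta}\quad\text{as }\kappa\to0,\text{ for all }s>0 .$$
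The forward direction follows by integration. For the converse, the functions $s\mapsto N(s\kappa)/N(\kappa)$ are convex, so their derivatives at $s=1$ also converge.

Let $U(y)=\#\{i:1/\lambda_i\le y\}$, so that $N(1/x)=x\int\frac{dU(y)}{x+y}$. Karamata's Tauberian theorem [3, Theorem 1.7.4] states that, for $0\le\beta<1$, this transform varies regularly with index $\beta$ if and only if $U$ does.

For $\beta=1/\alpha>0$, inverting $U$ shows that this is equivalent to the condition in (b) [3, Theorem 1.5.12]. By Karamata's integral theorem and its converse [3, Theorems 1.5.11 and 1.6.1], it is also equivalent to $i\lambda_i/T_i\to\alpha-1$.

For $\beta=0$, slow variation of $U$ fails exactly when $U(Ay)\ge tU(y)$ for some $A,t>1$ and arbitrarily large $y$. After adjusting $A$ and $t$, this says that $\lambda_{\lceil ti\rceil}\ge\lambda_i/A$ infinitely often. That proves (c).

It remains to match (c) with $\rho=\infty$. If $T_i=o(i\lambda_i)$, the bound $(t-1)i\lambda_{\lceil ti\rceil}\le T_i$ gives the condition in (c). Conversely, under that condition, summing over geometric blocks of ratio $t$ gives $T_i\le(t-1+o(1))i\lambda_i$ for every $t>1$.

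Every $\beta\in[0,1]$ is now accounted for, which proves (d) and the first assertion. ∎

### Proof of Theorem 2

**Clause (a).** The equation $N(\kappa_n)=n$ implies
$$\lambda_{2n}\le\kappa_n\le2T_{\lfloor n/2\rfloor}/n .$$
Hence $\log(1/\kappa_n)/\log n\to\alpha$. By (1),
$$\frac1{\log M}\int_1^M\frac{dt}{t\,\theta_t}\to\alpha .$$
If $\alpha=\infty$, then $\liminf\theta_t=0$, and so $\limsup\mathcal R_n=\infty$.

If $\alpha<\infty$, then
$$\theta_n\ge\frac1n\sum_{2n<i\le3n}L_i(1-L_i)\ge\frac{\lambda_{3n}}{4\kappa_n}=n^{-o(1)} .$$
By (7) and (8), $\mathcal R_n/n\sim\sigma^2\int_n^{n+1}dt/(t\theta_t)$. Summing over $n$ proves the claim, provided each $\mathcal R_n$ is finite. This holds because $\|\Lambda Z^\top G^{-1}\|^2\le\lambda_1\|G^{-1}\|$, and $G$ dominates a multiple of a Wishart matrix with arbitrarily many degrees of freedom.

**Clause (b).** Let $\nu_i$ be $1/(i\log^2(i+1))$, $i^{-\alpha}$ or $e^{-i}$, according as $\alpha=1$, $1<\alpha<\infty$ or $\alpha=\infty$. In each case $\sum_{j>i}\nu_j=O(i\nu_i\log i)$.

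Put $m_k=2^{2^k}$ and $c_k=\prod_{j=1}^k(\log m_j)^{-2}$. Define $\lambda_i=\nu_i$ for $i\le m_1$, and
$$\lambda_i=c_k\,\nu_{\max(i,\,k^2m_k)}\qquad(m_k<i\le m_{k+1}).$$
This sequence is nonincreasing and summable, and it has exponent $\alpha$.

At $n=m_k$ we have $T_n=o(n\lambda_n)$. The sums $\sum_{i\le n}(1-L_i)$ and $\sum_{i>n}L_i$ are equal, and they are at most $n\kappa_n/\lambda_n$ and $T_n/\kappa_n$ respectively. Their total is at least $n\theta_n$. Hence $\theta_n\le2\sqrt{T_n/(n\lambda_n)}\to0$.

At $n=km_k$, the block of $(k^2-1)m_k$ equal eigenvalues forces $L_i\le k/(k^2-1)$ for all $i>m_k$. Hence $1-\theta_n\le1/k+k/(k^2-1)\to0$.

By (8), every point of $[0,1]$ is a limit point of $\theta_n$. Theorem 3 finishes the proof. ∎

## Appendix C. Proof of Theorem 4: Haar Kernel

Put $b=2^d$. The dyadic cubes form a $b$-ary tree, whose root we attach to an extra vertex held at zero. Give each edge entering a level-$k$ cube an independent centered Gaussian increment of variance $\gamma^k$. The sum of the increments along the path to $x$ is a Gaussian field with covariance $K$, and KR is its conditional mean.

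Let $U$ be the smallest cube that contains both the test point $x$ and a training point. Call a cube *occupied* if it contains a training point. Let $k$ be the level of $U$, and let $J\ge1$ be its number of occupied children.

The conditional mean at $x$ equals that at $U$. It is the harmonic extension of the labels when each edge has resistance equal to its variance. Thus $w_j(x)$ is the share of a unit current, injected at $U$, that leaves through $x_j$ when the training points and the extra vertex are grounded.

A branch from $U$ into an occupied child has resistance between $\gamma^{k+1}$ and $\gamma^{k+1}/(1-\gamma)$. The upward branch has resistance at least $\gamma^k$. So the upward share is at most $\gamma$, and
$$\sum_jw_j^2\le\max_jw_j\le\min\Big(1,\frac1{(1-\gamma)J}\Big).\tag{9}$$

The potential at $U$ is at most $\gamma^{k+1}/(1-\gamma)$, and $k\to\infty$ in probability. The current leaving the cube around $x$ at any fixed level therefore tends to zero. As $f^*$ is continuous, $B_n\to0$.

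**Clause (a).** Take $n=b^m$. With probability tending to $e^{-1}(1-1/b)$, the level-$m$ cube of $x$ contains exactly one training point, lying in a different child from $x$. That point has weight at least $1-\gamma\ge1/2$. This gives the bound on the limit superior.

Now take $n=\lfloor b^{m+1/2}\rfloor$. In the limit, the children of the level-$m$ cube of $x$ are occupied independently, each with probability
$$\pi=1-e^{-1/\sqrt b}\in[0.7/\sqrt b,\,1/\sqrt b].$$
Apply (9) when the child containing $x$ is empty, and use $\min(1,2/J)\le3/(J+1)$. Along this sequence,
$$\limsup V_n\le\pi+3\,\mathbb E\frac1{1+\operatorname{Bin}(b-1,\pi)}\le\pi+\frac3{b\pi}\le\frac6{\sqrt b}.$$

**Clause (b).** By (a), it suffices to find a suitable $\gamma_0$ for each fixed $d$. Define weights $w_j^0$ by sending unit mass down from $U$ and dividing it equally among the occupied children at every step.

If $x_j$ is reached through $h$ divisions into two or more parts, then
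$$w_j^0\le2^{-h},\qquad(1-\gamma)^{h+1}\le w_j/w_j^0\le(1-\gamma)^{-h}.$$
For $\gamma\le1/4$ this gives $|w_j^2-(w_j^0)^2|\le C\gamma w_j^0$. Points outside $U$ contribute at most $\gamma^2$ to $\sum_jw_j^2$. So $|V_n-V_n^0|\le C\gamma$ for all $n$, where $V_n^0=\mathbb E\sum_j(w_j^0)^2$. It is therefore enough to show that $V_n^0$ has no limit.

Let $A(s)$ be the expected sum of squared weights under equal division, starting from a cube with a Poisson number of points of mean $s$. An empty cube contributes zero. Put
$$P_m(z)=\mathbb E\big(1+\operatorname{Bin}(m,1-z)\big)^{-2}=\int_0^1\big(y+(1-y)z\big)^m\log(1/y)\,dy .$$
The integral shows that $P_m$ is a probability generating function, with $P_m(0)=(m+1)^{-2}$.

Conditioning on the children gives $A(bs)=bA(s)P_{b-1}(e^{-s})$. Also $A(s)\sim s$ as $s\to0$. Hence
$$A(s)=s\prod_{j\ge1}P_{b-1}(e^{-sb^{-j}})=s\,\mathbb Ee^{-sY},$$
where $Y\in[0,1]$ has i.i.d. base-$b$ digits with generating function $P_{b-1}$. The digit $0$ has probability $b^{-2}\ne b^{-1}$. By the strong law of large numbers, the law of $Y$ is singular with respect to Lebesgue measure.

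Fix $t>0$ and take $n=\lfloor tb^m\rfloor$. The level of $U$ minus $m$ is tight, and the sample in any cube at a bounded distance from level $m$ is asymptotically Poisson in total variation. Summing over the level of $U$ gives
$$V_n^0\to W(t)=\sum_{s\in tb^{\mathbb Z}}(b-1)\,e^{-s}A(s)P_{b-2}(e^{-s}).$$
Let $Y'$ be independent of $Y$, with generating function $P_{b-2}$. Then
$$\frac{W(t)}t=(b-1)\sum_{j\in\mathbb Z}b^j\,\mathbb E\exp\big(-tb^j(1+Y+Y')\big).$$
This is the Laplace transform of a nonzero singular measure. If $W$ were constant, uniqueness of Laplace transforms would make that measure a multiple of Lebesgue measure. So $W$ is not constant. ∎

## Appendix D. Proof of Theorem 5: Laplace Kernel

Let the input distribution be atomless, with quantile function $Q$. If the test point $x$ lies between consecutive training points $a<b$, the only nonzero weights are
$$\frac{\sinh((b-x)/\tau)}{\sinh((b-a)/\tau)}\quad\text{and}\quad\frac{\sinh((x-a)/\tau)}{\sinh((b-a)/\tau)} .$$
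The test point lies outside the range of the sample with probability $2/(n+1)$, and there is then a single nonzero weight. In both cases the weights are nonnegative and sum to at most one.

Since $b-a\to0$ in probability, we have $B_n\to0$ and $V_n=1-2\,\mathbb Eg(a,x,b)+o(1)$, where
$$g(a,x,b)=\frac{(x-a)(b-x)}{(b-a)^2}\in[0,\tfrac14].$$
Define
$$P_{u,v}(a,b)=\int_u^vg(a,Q(t),b)\,dt,\qquad \varphi(\ell)=\frac1\ell\int_0^{1-\ell}P_{u,u+\ell}\big(Q(u),Q(u+\ell)\big)\,du,$$
with $\varphi(\ell)=0$ for $\ell\ge1$.

The quantiles $u<t<v$ of $a,x,b$ have joint density $n(n-1)(1-v+u)^{n-2}$. Therefore
$$\mathcal R_n=2\sigma^2\big(1-\mathbb E\varphi(\zeta_n)\big)+o(1),\qquad\zeta_n\sim\operatorname{Beta}(2,n-1).\tag{10}$$

For $\mu_{p,r_0,r_1}$, the affine invariance of $g$ gives
$$\varphi(\ell)=\varphi_0(\ell)+p\,\varphi(\ell/p)+(1-p)\,\varphi(\ell/(1-p)).\tag{11}$$
Here $\varphi_0$ is the contribution of the windows $(u,u+\ell)$ that contain $p$. It is continuous, vanishes for $\ell\ge1$, and satisfies $0\le\varphi_0(\ell)\le\ell/4$.

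**Clause (a).** In the variable $\log(1/\ell)$, (11) is a renewal equation with a nonlattice step distribution and a directly Riemann integrable forcing term. By the key renewal theorem [7, XI.1], $\varphi(0+)$ exists. By (10), the risk converges to a point of $[\frac32\sigma^2,2\sigma^2]$.

**A criterion for oscillation when $p=1/2$.** Iterating (11) shows that $\varphi(\ell)-\Phi(\ell)\to0$ as $\ell\to0$, where
$$\Phi(\ell)=\sum_{j\in\mathbb Z}\varphi_0(2^j\ell).$$
This is a continuous periodic function of $\log_2\ell$. With $\omega_k=2\pi k/\log2$, its Fourier coefficients are
$$c_k=\frac1{\log2}\int_0^1\varphi_0(\ell)\,\ell^{-\mathrm i\omega_k-1}\,d\ell .$$
Since $n\zeta_n$ converges in total variation to a Gamma(2) variable,
$$\mathbb E\varphi(\zeta_n)=\int_0^\infty\Phi(s/n)\,se^{-s}\,ds+o(1).$$
The integral is continuous and periodic in $\log_2n$, with Fourier coefficients $c_k\Gamma(2+\mathrm i\omega_k)$. The Gamma function has no zeros, and $\log_2n$ modulo $1$ accumulates everywhere. So overfitting is oscillatory if and only if $\Phi$ is not constant.

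**Clause (b).** Say that a dyadic rational has *generation* $m\ge1$ if it is an odd multiple of $2^{-m}$. Integers have generation $0$. The function $Q$ is a pure jump function, with a jump of size $s_m=(1-2r)r^{m-1}$ at each point of generation $m\ge1$.

*Step 1: a stationary formula.* Extend $Q$ to $\mathbb R$ by repeating its increments on each unit interval and inserting i.i.d. jumps at the integers. These jumps equal $(1-2r)r^{-j-1}$ with probability $2^{-j-1}$, for $j\ge0$. The law of the increments is invariant under integer shifts and under reflection.

Now $\Phi(\ell)=\lim_k\varphi(2^{-k}\ell)$. Before the extension, the rescaled function $r^{-k}Q(2^{-k}\,\cdot\,)$ has exactly these integer jumps, with these limiting frequencies. A window of length less than one contains at most one integer. Hence, for $\frac12<\ell<1$,
$$F(\ell):=\ell\,\Phi(\ell)=\mathbb E\int_0^1P_{u,u+\ell}\big(Q(u),Q(u+\ell)\big)\,du .$$

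We keep $\ell$ in this range. Every window $(u,v)$ then contains a jump of size at least $s_1$. So $P_{u,v}$ and its derivatives in $(a,b)$ up to order three are uniformly bounded for $a\le Q(u+)$ and $b\ge Q(v-)$.

Let $\mathbb D$ be the set of dyadic rationals in $[0,1)$. Let $\bar s(u)$ be the smaller of $1$ and the jump of $Q$ at $u$. Then $\sum_{u\in\mathbb D}\bar s(u)\le2$.

We use the following differentiation rule. For smooth $\chi$, the distributional derivative of
$$v\mapsto\int_u^v\chi(Q(t),Q(v))\,dt$$
is $\chi(Q(v),Q(v))\,dv$ plus atoms at the dyadic rationals. This follows from Fubini's theorem, because a smooth function of the pure jump function $Q$ is again pure jump. The analogous rule holds for the lower endpoint.

*Step 2: $F''$ is purely atomic.* Since $g(a,b,b)=0$, the rule and shift invariance give, for almost every $\ell$,
$$F'(\ell)=\mathbb E\sum_{v\in\mathbb D}\Big[P_{v-\ell,v}\big(Q(v-\ell),Q(v+)\big)-P_{v-\ell,v}\big(Q(v-\ell),Q(v-)\big)\Big].$$
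Since $g(a,a,b)=0$, a second application shows that $F''$ consists only of atoms at dyadic $\ell$. Their masses are
$$J(\ell)=\mathbb E\sum_{u\in\mathbb D}\Delta(u,u+\ell),$$
where, writing $a_\pm=Q(u\pm)$ and $b_\pm=Q(v\pm)$,
$$\Delta(u,v)=P_{u,v}(a_-,b_+)-P_{u,v}(a_-,b_-)-P_{u,v}(a_+,b_+)+P_{u,v}(a_+,b_-).$$
The sums converge absolutely because $|\Delta(u,v)|\le C\bar s(u)\bar s(v)$.

Suppose, for a contradiction, that $\Phi$ is constant. Then $F$ is linear, so $J$ vanishes identically.

*Step 3: passing to fine atoms.* Fix a non-dyadic $\ell$, and choose $\ell_m\to\ell$ with $\ell_m$ of generation $m$. The pairs $(u,u+\ell_m)$ are of three kinds:

1. The left point has generation less than $m$, and the right point has generation $m$.
2. The same holds with left and right exchanged.
3. Both points have the same generation, which exceeds $m$.

The first two kinds contribute equally to $J(\ell_m)$, by reflection. The third contributes $O(\sum_{k>m}2^ks_k^2)$, which is $o(s_m)$ because $r<1/2$. By dominated convergence, $J(\ell_m)/(2s_m)$ tends to
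$$H(\ell)=\mathbb E\sum_{u\in\mathbb D}\Big[\partial_bP_{u,u+\ell}\big(Q(u-),Q(u+\ell)\big)-\partial_bP_{u,u+\ell}\big(Q(u+),Q(u+\ell)\big)\Big].$$
So $H=0$ almost everywhere on $(\frac12,1)$.

*Step 4: the contradiction.* As a function of $\ell$, the summand indexed by $u$ has total variation at most $C\bar s(u)$. We may therefore differentiate term by term. At $x=b$ we have $\partial_bg(a,x,b)=1/(b-a)$. Apart from atoms at dyadic points, the derivative of $H$ thus has density
$$\mathbb E\sum_{u\in\mathbb D}\left[\frac1{Q(u+\ell)-Q(u-)}-\frac1{Q(u+\ell)-Q(u+)}\right].$$
Every term is strictly negative. This contradicts $H=0$, so $\Phi$ is not constant.

**Clause (c).** Return to the quantile function on $[0,1]$, with general $r_0,r_1$. If $u$ has binary digits $u_j$, then
$$Q(u)=(1-r_1)\sum_{j\ge1}u_j\prod_{i<j}r_{u_i}.$$
This is holomorphic for $|r_0|,|r_1|<1$, with locally uniform bounds that do not depend on $u$. In the windows defining $\varphi_0$ we have $b-a\ge1-r_0-r_1$. Each $c_k$ is therefore real-analytic on the open triangle of parameters.

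By (b), some $c_k$ with $k\ne0$ is not identically zero. It is then nonzero almost everywhere, which gives oscillation.

For the spectrum we use the following theorem of [15]. Suppose $\log(r_0/2)/\log(r_1/2)$ is irrational. Then the eigenvalues of the quotient $\int f^2d\mu\big/\int f'^2dx$ on $H_0^1[0,1]$, with $\mu=\mu_{1/2,r_0,r_1}$, are asymptotic to a positive multiple of $i^{-\alpha}$, where
$$(r_0/2)^{1/\alpha}+(r_1/2)^{1/\alpha}=1 .$$
The irrationality condition holds almost everywhere.

The eigenvalues of the Laplace kernel come from the same numerator on $H^1[0,1]$, with denominator
$$\frac\tau2\int f'^2+\frac1{2\tau}\int f^2+\frac{f(0)^2+f(1)^2}2 .$$
For each $\epsilon>0$, this is within a factor $1+\epsilon$ of its first term on a subspace of $H_0^1$ of finite codimension. The min-max principle gives $\lambda_i\sim c\,i^{-\alpha}$.

**Clause (d).** The atomless distributions form a $G_\delta$ subset of a compact metric space, and hence a Baire space. Each $V_n$ is continuous on it, because $\sum_jw_j^2$ is bounded and is continuous wherever the points are distinct. So the sets
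$$\{\mu:V_n<\tfrac23+\tfrac1M\text{ for some }n>M\},\qquad\{\mu:V_n>1-\tfrac1M\text{ for some }n>M\}$$
are open. We show that they are dense.

For the uniform distribution, $\varphi(0+)=1/6$, so $V_n\to2/3$. For $\mu_{1/2,r,r}$, let $m$ be the generation of the largest gap between $a$ and $b$. The test point is within $r^m$ of one of them, and $b-a\ge s_m$. So $g\le r/(1-2r)$, and $\liminf V_n\ge1-2r/(1-2r)$.

By affine invariance of $g$, the same conclusions hold for finite mixtures of copies of either distribution placed on disjoint intervals. Each of these two families of mixtures is weakly dense. Taking $r$ small shows that both open sets are dense. Intersecting over $M$, and using $V_n\le1$, proves the clause. ∎
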